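# With Label Noise, Dropout and Vanishing Initialization, Tensor Factorization Minimizes Tensor Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Razin and Cohen showed that norms cannot describe the implicit regularization of matrix factorization. They hypothesized that training instead minimizes a notion of rank, even in non-linear networks. Their non-linear test-bed was tensor factorization, for which existing theory gives greedy low-rank dynamics but no guarantee of minimal rank. We prove exact rank minimization for this model when gradient flow is perturbed by label noise and dropout, both arbitrarily weak. As a balanced random initialization shrinks to zero, the tensor that first reaches a given loss level is, with probability tending to one, vanishingly close to a tensor of the smallest rank possible at that level. The result holds for every order of three or more, arbitrary labels and any amount of overparameterization. It assumes a mild lower bound on the dimensions and a non-degeneracy condition, which generic inputs satisfy once their number is about twice the dimension of one component. Consequently, the network recovers a low-rank teacher from a number of examples proportional to the teacher's parameter count. The analysis is in continuous time and gives no rate in the initialization scale.

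## 1 Introduction

Overparameterized neural networks can fit their training data in many ways, and gradient-based training tends to choose one that generalizes. A natural way to explain this is to find a measure of complexity that training minimizes. For matrix factorization, Gunasekar et al. [11] proposed the nuclear norm. Following doubts raised in [1], Razin and Cohen [21] ruled out every norm, by exhibiting problems in which all norms diverge while rank essentially decreases.

They also ran experiments on *tensor factorization*. This model is equivalent to a non-linear network, the shallow convolutional arithmetic circuit [7]:

$$(x^1,\dots,x^N)\ \mapsto\ \sum_{r=1}^R\prod_{n=1}^N\langle w_r^n,x^n\rangle. \tag{1}$$

The *tensor rank* of such a mapping is the smallest number of components needed to express it. The experiments suggested the following.

**Hypothesis 1** (based on [21], informally stated). *Gradient-based training of an overparameterized tensor factorization, started near the origin, fits the data with minimal tensor rank.*

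Later work showed that gradient flow tends to add components one at a time [10, 22]. This does not yield minimal rank. The first $k$ components may settle in a poor local minimum, after which another is added although $k$ would have sufficed.

We show that two standard sources of randomness close this gap.

**Theorem** (informal version of Theorem 1). *Train a tensor factorization of order $N\ge3$ by gradient flow with label noise and dropout of any positive strengths, from a balanced random initialization of scale $\alpha$. Suppose the dimensions are not too small and the measurements are non-degenerate (Assumption 1). Let $k$ be the smallest rank of a tensor with loss below $\epsilon$, and use at least $k$ components. With probability tending to one as $\alpha\to0$, the loss falls below $\epsilon$ while all but $k$ components still have size $O(\alpha)$.*

Small components are activated by the gradient, at times separated by order $\alpha^{2-N}$. Between activations, noise lets the active components search for a better fit, and this search takes a time independent of $\alpha$. Each rank is therefore exhausted before the next is tried.

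The main difficulty is that the noise may also shrink an active component back towards zero, where gradient and noise both vanish. Components lost in this way could return together and make the rank jump. We rule this out using the fact that gradient fields of multilinear functions preserve volume.

The theorem describes a limit, and does not give an efficient algorithm. The search relies on rare fluctuations, so $\alpha$ may have to be extremely small. This is to be expected, as computing tensor rank is NP-hard [13].

Section 2 discusses related work, Section 3 defines the model, Section 4 presents the results, and Section 5 concludes. Complete proofs are in Appendix A.

## 2 Related work

For matrix factorization, small initialization gives low-rank recovery under restricted isometry [15]. Li, Luo and Lyu [16] related gradient flow to a greedy rank minimization heuristic, under assumptions on the trajectory. For ReLU neurons, Vardi and Shamir [26] showed that no non-trivial regularizer describes gradient flow.

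The closest analyses of tensor factorization are deterministic. Razin, Maman and Cohen [22] characterized the evolution of component norms, and gave conditions under which training follows a rank one trajectory. Ge et al. [10] proved that a modified gradient flow learns the components of a fully observed orthogonally decomposable tensor successively. Our picture of successive activations comes from these works and from [16]. To our knowledge, no earlier result shows that training an overparameterized tensor factorization attains the globally minimal rank for arbitrary labels.

Noise is known to affect implicit regularization. Near a manifold of minimizers, label noise reduces sharpness [4, 17]. Noise promotes sparsity in diagonal networks [12, 20], and label noise enables low-rank matrix recovery from large initialization [28]. Dropout induces norm-like penalties in matrix factorization [6]. Wang and Jacot [27] showed that SGD with weight decay can move linear networks from higher to lower rank through rare events, possibly underestimating the rank. We also use rare events, but let vanishing initialization determine the order in which ranks are tried.

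Our tools include Nash's heat kernel method [19], the interpolation behind weak Poincaré inequalities [23], and a Fisher information estimate in the spirit of [5].

## 3 Tensor factorization

Fix $N\ge3$ and dimensions $d_1,\dots,d_N\ge2$, and let $D=\sum_n d_n$. Given measurement tensors $A_1,\dots,A_m\in\mathbb R^{d_1\times\cdots\times d_N}$ and labels $y\in\mathbb R^m$, define

$$\mathcal A(W)=(\langle A_i,W\rangle)_{i=1}^m,\qquad \ell(W)=\tfrac12|\mathcal A(W)-y|^2 .$$

Regression with the network (1) is the case $A_i=x_i^1\otimes\cdots\otimes x_i^N$.

A *component* is a tuple $w=(w^1,\dots,w^N)$, representing the tensor $\otimes w=w^1\otimes\cdots\otimes w^N$. The factorization is $W=\sum_{r=1}^R\otimes w_r$. Write

$$\phi(w)=\mathcal A(\otimes w),\qquad V_i=\nabla\phi_i,\qquad z=\sum_r\phi(w_r)-y .$$

Gradient flow is then $\dot w_r=-\sum_i z_iV_i(w_r)$.

To add noise, divide time into intervals of length $\Delta t$. On each interval, perturb the labels by fresh Gaussians of variance $\eta/\Delta t$, multiply each $\otimes w_r$ by an independent dropout mask [25] of mean $1$ and variance $\gamma$, and run gradient flow. Our model is the diffusion limit of this scheme, namely the Stratonovich equation

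$$\begin{aligned}
dw_r&=\sum_iV_i(w_r)\circ\big(dX_i-\gamma\phi_i(w_r)\,dt+\sqrt{\eta\gamma}\,dB_{i,r}\big),\\
dX_i&=-z_i\,dt+\sqrt\eta\,dB_i ,
\end{aligned}\tag{2}$$

where all Brownian motions are independent. The drift containing $\gamma$ is the usual average effect of dropout. There is no weight decay, and $\eta=\gamma=0$ gives gradient flow.

As is common [1, 21], we assume balanced initialization. Each component starts in

$$\mathcal C=\{w:\ |w^1|=\cdots=|w^N|>0\},$$

and we call the common norm its *size* $\rho(w)$. The dynamics preserve $\mathcal C$. We set $w_r(0)=\alpha\bar u_r$ with $\bar u\in\mathcal C^R$ fixed and $\alpha\to0$. Statements about almost every $\bar u$ apply to any random initialization with a density on $\mathcal C^R$.

**Assumption 1.**

1. $D>4N-6$.
2. The kernel of $\mathcal A$ contains no non-zero tensor of the form $\sum_n w^1\otimes\cdots\otimes w^{n-1}\otimes v^n\otimes w^{n+1}\otimes\cdots\otimes w^N$.

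The first condition holds whenever all $d_n\ge4$. The second says that the measurements detect every infinitesimal change of a single rank one tensor. It places no bound on conditioning. Let $p=D-N+1=\dim\mathcal C$. For the network (1), the second condition holds for almost every choice of $m\ge2p-1$ inputs (Subappendix A.6). It fails for entrywise completion with missing entries.

## 4 Implicit regularization minimizes tensor rank

### 4.1 Main result

For $\epsilon>\min\ell$, define

$$k_\epsilon=\min\{\operatorname{rank}W:\ \ell(W)<\epsilon\},\qquad \tau_\epsilon=\inf\{t:\ \ell(W(t))<\epsilon\}.$$

Here the loss is evaluated with the original labels and without masks.

**Theorem 1.** *Suppose Assumption 1 holds. Let $\eta,\gamma>0$, $\epsilon>\min\ell$ and $R\ge k_\epsilon$. For almost every $\bar u\in\mathcal C^R$ there exist a constant $C$ and a set $I$ of $k_\epsilon$ indices such that the following holds. With probability tending to one as $\alpha\to0$, the solution of (2) started at $\alpha\bar u$ satisfies*

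$$\tau_\epsilon\le C\alpha^{2-N},\qquad \rho(w_r(t))\le C\alpha\quad\text{for all } r\notin I,\ t\le\tau_\epsilon .$$

*In particular, $W(t)$ stays within $O(\alpha^N)$ of the tensors of rank at most $k_\epsilon$, up to and including time $\tau_\epsilon$.*

Reaching the loss level is part of the conclusion. Stopping there is essential, since the noise does not decay and further components would eventually be activated.

### 4.2 Active components do not collapse

We call (2) with $j$ components the *$j$-system*. It describes training while only $j$ components are active.

**Proposition 1.** *Under Assumption 1, for all $j\ge1$ and $\eta,\gamma>0$, the $j$-system has a unique invariant probability measure $\pi_j$ on $\mathcal C^j$. From any starting point it almost surely visits every non-empty open set.*

*Proof sketch (complete proof in Subappendices A.2 and A.3).* After a change of measure, the signal $X$ driving a small component is independent of that component's own noise. The signal preserves volume, so it cannot undo the spreading caused by that noise. A Hardy inequality then bounds the time needed to escape from a neighborhood of zero, uniformly over the signal. ∎

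### 4.3 New components arrive one at a time

A small component moves slowly, so it responds to the average residual. Let $\bar z_j$ be the mean of $z$ under $\pi_j$, with $\bar z_0=-y$, and set

$$h_j(w)=-\langle\bar z_j,\phi(w)\rangle .$$

**Proposition 2.** *Under the conditions of Proposition 1, if the zero tensor does not minimize $\ell$, then $h_j\not\equiv0$ for every $j\ge0$.*

*Proof sketch (complete proof in Subappendix A.4).* After projecting $y$ onto the range of $\mathcal A$, the quantity $-\langle y,\bar z_j\rangle$ is a sum of squares, namely an entropy production rate. It vanishes only if the projection is zero. ∎

*Proof sketch for Theorem 1 (complete proof in Subappendix A.5).* While $j$ components are active, the others follow $u'=\nabla h_j(u)$ after rescaling. Almost every solution of this equation blows up, and the blow-up times are distinct. We track the first component to blow up until its size is of order one, and repeat. Once $k_\epsilon$ components are active, Proposition 1 brings the loss below $\epsilon$ before any other component grows. ∎

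### 4.4 Consequences for generalization and for norms

Let $\mathcal S_k$ be the closure of the set of tensors of rank at most $k$. Both corollaries are proved in Subappendix A.6.

**Corollary 1.** *Let $D>4N-6$, $W^*\in\mathcal S_k$, $R\ge k$ and $\eta,\gamma>0$. Train the network (1) on $m\ge\max\{k,2\}\,p+1$ inputs drawn from any joint density, with labels $y=\mathcal A(W^*)$. Almost surely over the inputs, for every $\Delta>0$, all sufficiently small $\epsilon$ and almost every $\bar u$,*

$$\lim_{\alpha\to0}\ \mathbb P\big(\|W(\tau_\epsilon)-W^*\|\le\Delta\big)=1 .$$

The sample size does not depend on the width $R$, the input density, or any norm of the teacher. For $k\ge2$ it exceeds the number of parameters in $k$ balanced components by one.

The next corollary is a non-linear counterpart of the divergence found in [21], stated for the norms of the weights.

**Corollary 2.** *In the setting of Theorem 1, suppose that for some $k\le R$ the infimum of $\ell$ over tensors of rank at most $k$ is zero and is not attained. Then for every $M$, all sufficiently small $\epsilon$ and almost every $\bar u$, some component has size above $M$ at time $\tau_\epsilon$, with probability tending to one as $\alpha\to0$.*

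For example, let $a,b$ be linearly independent. The teacher $b\otimes a\otimes a+a\otimes b\otimes a+a\otimes a\otimes b$ has rank three and lies in $\mathcal S_2$ [8]. With the inputs of Corollary 1 and $R\ge3$, training approximates it by two huge components, although three bounded ones fit it exactly.

## 5 Summary

We proved the rank minimization hypothesis of [21] for tensor factorization with non-degenerate measurements, trained in continuous time with label noise and dropout from vanishing balanced initialization. In this setting, the rank of a non-linear input-output mapping is minimized globally, and this accounts for generalization. Entrywise completion, discrete updates, label noise without dropout, and rates in $\alpha$ remain open.

## References

1. S. Arora, N. Cohen, W. Hu, Y. Luo. Implicit regularization in deep matrix factorization. NeurIPS, 2019.
2. S. Asmussen. *Applied Probability and Queues*, 2nd ed. Springer, 2003.
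3. L. Baum, M. Katz. Convergence rates in the law of large numbers. Trans. AMS, 1965.
4. G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.
5. V. Bogachev, M. Röckner. Regularity of invariant measures on finite and infinite dimensional spaces and applications. J. Funct. Anal., 1995.
6. J. Cavazza et al. Dropout as a low-rank regularizer for matrix factorization. AISTATS, 2018.
7. N. Cohen, O. Sharir, A. Shashua. On the expressive power of deep learning: a tensor analysis. COLT, 2016.
8. V. de Silva, L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. SIAM J. Matrix Anal. Appl., 2008.
9. P. Friz, N. Victoir. *Multidimensional Stochastic Processes as Rough Paths*. Cambridge, 2010.
10. R. Ge, Y. Ren, X. Wang, M. Zhou. Understanding deflation process in over-parametrized tensor decomposition. NeurIPS, 2021.
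11. S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, N. Srebro. Implicit regularization in matrix factorization. NeurIPS, 2017.
12. J. HaoChen, C. Wei, J. Lee, T. Ma. Shape matters: understanding the implicit bias of the noise covariance. COLT, 2021.
13. C. Hillar, L.-H. Lim. Most tensor problems are NP-hard. J. ACM, 2013.
14. N. Ikeda, S. Watanabe. *Stochastic Differential Equations and Diffusion Processes*, 2nd ed. North-Holland, 1989.
15. Y. Li, T. Ma, H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. COLT, 2018.
16. Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.
17. Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? ICLR, 2022.
18. S. Meyn, R. Tweedie. *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge, 2009.
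19. J. Nash. Continuity of solutions of parabolic and elliptic equations. Amer. J. Math., 1958.
20. S. Pesme, L. Pillaud-Vivien, N. Flammarion. Implicit bias of SGD for diagonal linear networks. NeurIPS, 2021.
21. N. Razin, N. Cohen. Implicit regularization in deep learning may not be explainable by norms. NeurIPS, 2020.
22. N. Razin, A. Maman, N. Cohen. Implicit regularization in tensor factorization. ICML, 2021.
23. M. Röckner, F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. J. Funct. Anal., 2001.
24. L. Saloff-Coste. *Aspects of Sobolev-Type Inequalities*. Cambridge, 2002.
25. N. Srivastava et al. Dropout: a simple way to prevent neural networks from overfitting. JMLR, 2014.
26. G. Vardi, O. Shamir. Implicit regularization in ReLU networks with the square loss. COLT, 2021.
27. Z. Wang, A. Jacot. Implicit bias of SGD in $L_2$-regularized linear DNNs: one-way jumps from high to low rank. arXiv:2305.16038.
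28. Label noise improves implicit regularization in linear networks for matrix sensing. arXiv:2612.13581.

## A Deferred proofs

### A.1 Notation and basic estimates

Put $s=N-2$ and $\beta=D-2N+2$. The first part of Assumption 1 reads $\beta>2s$. Constants $c,C>0$ may change from line to line and never depend on $\alpha$.

Replacing $y$ by its projection onto the range of $\mathcal A$ changes neither the motion of the components nor $h_j$. We make this replacement in $z$, so that $z$ always lies in that range.

**Geometry.** The manifold $\mathcal C$ is the product of $(0,\infty)$ and $N$ spheres, so it is connected. Multilinearity gives $V_i(|w^n|^2)=2\phi_i$ for every $n$, where vector fields act as derivations. Hence $V_i$ is tangent to $\mathcal C$.

The map $w\mapsto\otimes w$ is an immersion on $\mathcal C$, so by Assumption 1 the map $\phi$ is one too. Therefore the $V_i$ span every tangent space of $\mathcal C$. The same assumption gives $|\phi|\ge c\rho^N$.

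Each $\phi_i$ is harmonic on $\mathbb R^D$. So $V_i$ preserves Lebesgue measure, as well as the differences $|w^n|^2-|w^1|^2$. Disintegrating over these differences shows that $V_i$ is divergence free on $\mathcal C$ with respect to

$$d\nu=\rho^{\beta-1}\,d\rho\,d\omega ,$$

where $d\omega$ is the uniform measure on the product of spheres.

**Generator.** In the $j$-system write $\Theta=(w_1,\dots,w_j)$ and $P=\sum_r\rho(w_r)^2$, and let $V_{i,r}$ be $V_i$ acting on component $r$. Let $Y_l$ range over the following fields, with associated constants $b_l$:

- the *common* fields $\sum_rV_{i,r}$, with $b_l=y_i$;
- the *private* fields $\sqrt\gamma\,V_{i,r}$, with $b_l=0$.

The generator of (2) is

$$\mathcal L=\sum_l\Big(\frac\eta2Y_l^2+c_lY_l\Big),\qquad c_l=b_l-\tfrac12Y_lP. \tag{3}$$

It is elliptic because of the private fields.

**Lemma 1.** *The $j$-system remains in $\mathcal C^j$ for all time. For every integer $q\ge1$,*

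$$\mathbb E\,P(t)^q\le e^{-t}P(0)^q+C_q .$$

*Moreover, $v_r=\rho(w_r)^{-s}$ has drift $O(1+P^{N/2})$, and its martingale part has quadratic variation growing at a bounded rate.*

*Proof.* With $f=\sum_r\phi(w_r)$,

$$\mathcal LP=2\langle y-f,f\rangle-2\gamma\sum_r|\phi(w_r)|^2+O(P^{N-1})\le C-cP^N .$$

Since $\sum_l(Y_lP)^2=O(P^N)$, it follows that $\mathcal LP^q\le C_q-P^q$. Next, $V_i(\rho^{-s})=-s\phi_i/\rho^N$ is bounded, and $V_i^2(\rho^{-s})=O(\rho^s)$. This gives the claim on $v_r$. By localization neither $P$ nor $v_r$ explodes, and the moment bound follows. ∎

### A.2 Escape from the origin

**Lemma 2.** *There exist $\delta>0$ and $\kappa>1$ such that, in the $j$-system, the time $\zeta=\inf\{t:\rho(w_1(t))\ge\delta\}$ satisfies*

$$\mathbb P(\zeta>t)\le C\big(1+P(0)+v_1(0)\big)^C\,t^{-\kappa},\qquad t\ge2 .$$

*Proof.* Write $\rho=\rho(w_1)$. Since $\beta>2s$, we can fix an even integer $q>2$ and $\theta\in(0,1)$ such that $\beta'=\beta(1-2/q)$ satisfies $\theta\beta'>2s$. For $\delta'\in(0,1)$, let $E$ be the event that $\zeta>t$ and $\rho>\delta'$ on $[0,1]$.

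*Step 1: removing feedback.* Let $\mathbb P^\circ$ be the law obtained by deleting $\phi(w_1)$ from $z$ and deleting the drift $-\gamma\phi(w_1)$ of the first component. Under $\mathbb P^\circ$ the other components form a $(j-1)$-system. The signal $X$ is then independent of $B_{\cdot,1}$, and

$$dw_1=\sum_iV_i(w_1)\circ(dX_i+\sqrt{\eta\gamma}\,dB_{i,1}). \tag{4}$$

By Girsanov's theorem, up to time $t\wedge\zeta$ the density $d\mathbb P/d\mathbb P^\circ$ is $e^{M-\langle M\rangle/2}$, for a martingale with $\langle M\rangle\le C\int\rho^{2N}$. Apply Hölder's inequality, using that the stochastic exponential of $M/(1-\theta)$ has mean one. This gives

$$\mathbb P(E)\le\Big(\mathbb E^\circ\Big[1_E\exp\Big(C_0\int_0^t\rho^{2N}\Big)\Big]\Big)^{\theta}, \tag{5}$$

with $C_0$ independent of $\delta$.

It suffices to bound the expectation in (5) uniformly over deterministic piecewise linear paths $X$. Indeed, if $X$ is replaced by its piecewise linear interpolations, the solutions of (4) converge in probability, up to exit from any compact set. This is the Wong–Zakai theorem [9, 14]; the iterated integrals mixing $X$ and $B_{\cdot,1}$ converge because the two are independent. As $E$ is open in path space, Fatou's lemma transfers the bound. Fix such a path $X$.

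*Step 2: decay.* On an annulus $\{\delta''<\rho<\delta\}$, consider

$$\partial_t g=\frac{\eta\gamma}2\sum_iV_i^2g+\sum_ia_i(t)V_ig+C_0\rho^{2N}g,\qquad g(0)=1, \tag{6}$$

with zero boundary values and arbitrary piecewise constant $a_i$.

Ellipticity and homogeneity give $\sum_i(V_iF)^2\ge c\rho^{2s}(\rho\,\partial_\rho F)^2$. For $F$ vanishing on the boundary, the one-dimensional Hardy inequality therefore yields

$$\int\sum_i(V_iF)^2\,d\nu\ge c\int\rho^{2s}F^2\,d\nu , \tag{7}$$

with $c$ independent of the annulus.

Differentiate $\int g^n\,d\nu$ for $n\in\{2,q\}$. The terms containing $a_i$ vanish because $V_i$ is divergence free. Apply (7) to $g^{n/2}$, and note that $\rho^{2N}\le\delta^4\rho^{2s}$. For a small enough $\delta$, which we now fix,

$$\frac d{dt}\int g^n\,d\nu\le-c\int\rho^{2s}g^n\,d\nu .$$

Taking $n=q$ gives $\|g\|_q\le C$. By Hölder's inequality, $\int_{\rho\le\rho_0}g^2\,d\nu\le C\rho_0^{\beta'}$ for every $\rho_0$. Let $J=\|g\|_2^2$, and choose $\rho_0$ so that this bound equals $J/2$. Taking $n=2$ now gives $J'\le-cJ^{1+2s/\beta'}$. Hence

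$$\|g(t)\|_2^2\le Ct^{-\beta'/(2s)}, \tag{8}$$

uniformly in $\delta''$ and in the $a_i$.

*Step 3: initial smoothing.* Kill (4) when it leaves $\{\delta'<\rho<\delta\}$. Its density with respect to $\nu$ at time $1$ is at most $C\delta'^{-C}$.

To see this, use the coordinates $(\log\rho,\omega)$. The standard cylinder satisfies the Nash inequality

$$\|F\|_2^{2+4/p}\le C\big(\|\nabla F\|_2^2+\|F\|_2^2\big)\|F\|_1^{4/p}.$$

On the annulus, $\nu$ and $\sum_i(V_iF)^2$ are comparable to the standard measure and to $|\nabla F|^2$, up to powers of $\delta'$. Nash's argument [19, 24] gives an $L^1\to L^2$ bound, and duality gives an $L^2\to L^\infty$ bound. A divergence free drift drops out of both energy identities, so neither bound depends on $X$.

*Step 4: conclusion.* The exponential in (5) contributes a bounded factor on $[0,1]$. Split $[1,t]$ at its midpoint. By Step 3 and the Feynman–Kac formula, the expectation in (5) is at most

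$$C\delta'^{-C}\lim_{\delta''\to0}\int g_+g_-\,d\nu .$$

Here $g_+$ solves the forward equation from time $1$ and $g_-$ solves the backward equation from time $t$, both starting from the constant $1$. Both equations have the form (6). So (8) and the Cauchy–Schwarz inequality give

$$\mathbb P(E)\le C\delta'^{-C}t^{-\theta\beta'/(2s)} .$$

Take $\delta'=t^{-c'}$, with $c'>0$ so small that the resulting decay exponent exceeds $1$. By Lemma 1, every moment of $\sup_{[0,1]}v_1$ is bounded by a polynomial in $P(0)$ and $v_1(0)$. A sufficiently high moment bounds $\mathbb P(\min_{[0,1]}\rho\le\delta')$ by $t^{-2}$ times such a polynomial. Adding the two bounds proves the lemma. ∎

### A.3 Proof of Proposition 1

Fix a starting point. Let $E_n$ be the event that $\rho(w_1)\ge\delta$ at some time in $[n-1,n]$. By Lemma 1, every moment of $1_{E_n}(1+P(n)+v_1(n))$ is bounded uniformly in $n$.

Suppose $\rho(w_1)<\delta$ throughout $[t-T,t]$, where $t\ge T\ge3$. Then either this holds on all of $[0,t]$, or for some integer $n\le t-T+1$ it holds on $[n,t]$ and $E_n$ occurs. By Lemma 2 and the Markov property, the probability of this is at most

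$$Ct^{-\kappa}+C\sum_{n\le t-T+1}(t-n)^{-\kappa}\le CT^{1-\kappa}.$$

Otherwise, $v_1(t)$ is at most $\delta^{-s}$ plus the oscillation of $v_1$ on $[t-T,t]$, which has mean $O(T)$. Thus the laws of $v_1(t)$ are tight. The same holds for every $v_r$ and for $P$, so the laws of $\Theta(t)$ are tight in $\mathcal C^j$.

The Krylov–Bogolyubov theorem gives an invariant probability measure $\pi_j$. By Lemma 1, $P$ has all moments under $\pi_j$.

An elliptic diffusion on a connected manifold has smooth positive transition densities. Together with the existence of $\pi_j$, this implies that the chain $(\Theta(n))_n$ is positive Harris recurrent [18], and that $\pi_j$ is unique and has a smooth positive density. ∎

### A.4 Proof of Proposition 2

The hypothesis means that the projected label vector $y$ is non-zero. Since $\bar z_j$ lies in the range of $\mathcal A$, which is spanned by the values of $\phi$, it suffices to show $\bar z_j\ne0$. This is clear for $j=0$.

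For $j\ge1$, let $g$ be the density of $\pi_j$ with respect to $\nu^{\otimes j}$. All expectations below are under $\pi_j$. Define

$$U_l=c_l-\frac\eta2Y_l\log g=b_l-\tfrac12Y_l(P+\eta\log g).$$

The $Y_l$ are divergence free, so stationarity and (3) give

$$\mathbb E\sum_lU_l\,Y_lF=0\qquad\text{for all }F\in C_c^\infty(\mathcal C^j). \tag{9}$$

We extend (9) to $F=\log g$ and $F=P$. Let $\chi_n=\chi((P+\sum_rv_r)/n)$, where $\chi$ is a smooth cutoff equal to one near zero. Then $\chi_n$ has compact support. By the bounds in the proof of Lemma 1, $Y_l\chi_n$ and $Y_l^2\chi_n$ tend to zero in $L^2(\pi_j)$.

Take $F=\chi_nG(\log g)$, with $G$ smooth and bounded and $0\le G'\le1$. The terms containing $Y_l\chi_n$ vanish as $n\to\infty$. For those involving $c_l$ this is immediate. For the others, put $\Gamma(x)=\int_0^xG(\log a)\,da=O(x)$ and use

$$\int G(\log g)\,Y_lg\;Y_l\chi_n\,d\nu^{\otimes j}=-\int\Gamma(g)\,Y_l^2\chi_n\,d\nu^{\otimes j}.$$

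What remains is

$$\frac\eta2\,\mathbb E\Big[\chi_nG'(\log g)\sum_l(Y_l\log g)^2\Big]=\mathbb E\Big[\chi_nG'(\log g)\sum_lc_lY_l\log g\Big]+o(1).$$

Apply the Cauchy–Schwarz inequality, let $n\to\infty$, and then let $G'\uparrow1$. This shows that $Y_l\log g\in L^2(\pi_j)$. Dominated convergence then gives (9) for $F=\log g$. The same cutoffs now give (9) for $F=P$, and also $\mathbb E\,Y_l\log g=0$. Therefore

$$\mathbb E\sum_lU_l^2=\mathbb E\sum_lU_lb_l=-\langle y,\bar z_j\rangle .$$

If $\bar z_j=0$, then every $U_l$ vanishes. For the private fields this says $V_{i,r}(P+\eta\log g)=0$. Summing over $r$ shows that $U_l=y_i$ for the common fields. Hence $y=0$, a contradiction. ∎

### A.5 Proof of Theorem 1

Write $k=k_\epsilon$. If $k=0$, then $\tau_\epsilon=0$ for small $\alpha$. Assume $k\ge1$, so that Proposition 2 applies.

#### The limiting system

Along $u'=\nabla h_j(u)$ we have $(\rho^2)'=2h_j$. Euler's identity gives

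$$\Big(\frac{h_j}{|u|^N}\Big)'=|u|^{-N}\Big(|\nabla h_j|^2-\frac{\langle u,\nabla h_j\rangle^2}{|u|^2}\Big)\ge0 .$$

Thus $\hat h_j=h_j/\rho^N$ is non-decreasing. It increases strictly except at its critical points on the product of spheres. It follows that a solution blows up in finite time exactly when $h_j$ becomes positive along it.

Almost every solution blows up. Indeed, consider the points of size at most one along whose solutions $h_j\le0$ forever. They form a forward invariant set of finite $\nu$-measure, and the flow preserves $\nu$. By Poincaré recurrence and the monotonicity of $h_j$, almost all of them satisfy $\nabla h_j=0$. This equation defines a null set, by Proposition 2. Scaling extends the conclusion to all sizes.

The blow-up time is homogeneous of degree $-s$ in the starting point, so its level sets are also null.

Now start from $u_r(0)=\bar u_r$ at time $\sigma_0=0$. At stage $j$, evolve the $R-j$ remaining components by $u'=\nabla h_j(u)$ until the first blow-up. Call this time $\sigma_{j+1}$, and remove the component that blows up.

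For almost every $\bar u$, each of the stages $0,\dots,k-1$ ends in finite time with exactly one blow-up. This follows by induction. Once the initial values of the removed components are fixed, the others are transported by a $\nu$-preserving map, so null sets pull back to null sets.

Fix such a $\bar u$, and relabel so that the order of removal is $1,\dots,k$. We take $I=\{1,\dots,k\}$.

#### Averaging

Let $\mathbb P_j$ be the law under which components $j+1,\dots,R$ are omitted from $z$. The first $j$ components then form a $j$-system. We call the others *passive*.

Girsanov's theorem and Pinsker's inequality give the following comparison. From a common starting state, the laws $\mathbb P$ and $\mathbb P_j$, stopped when

$$\int\Big|\sum_{r>j}\phi(w_r)\Big|^2dt \tag{10}$$

reaches $a$, are at total variation distance $O(\sqrt a)$.

We use the standard regeneration construction for Harris chains [2, 18]. Positivity of the transition density gives a probability measure $\mu$ on a compact set $K_0\subset\mathcal C^j$, such that the time one kernel dominates a multiple of $\mu$ on $K_0$. Splitting this kernel produces integer *regeneration times*, with these properties:

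- Given the past up to time $n-1$ and a regeneration at $n$, the state $\Theta(n)$ has law $\mu$.
- The path segments between regenerations are identically distributed and one-dependent, with finite mean length.
- The mean integral of a function over a segment is the mean length times the function's $\pi_j$-average.

For $j=0$ we regard every integer as a regeneration time.

Given $S,\Delta'>0$ and a scale $\lambda$, call the window $[t_0,t_0+S\lambda^{-s}]$ *good* if:

- $|\int_{t_0}^t(z-\bar z_j)|\le\Delta'\lambda^{-s}$ for all $t$ in the window;
- the integral of $|z|^2$ over the window is at most $(2S\,\pi_j(|z|^2)+1)\lambda^{-s}$;
- every subinterval of length $\Delta'\lambda^{-s}$ contains a regeneration time.

**Lemma 3.** *Under $\mathbb P_j$, the probability of a good window tends to one as $\lambda\to0$, uniformly for $\Theta(t_0)$ in a compact set. If $\Theta(t_0)\sim\mu$, the failure probabilities are summable over $\lambda\in\{2^{-1},2^{-2},\dots\}$.*

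*Proof.* For a fixed starting point, the first claim is the law of large numbers over segments. It is uniform on compact sets because the time one law is continuous in total variation.

For the second claim we use the Baum–Katz theorem [3]. If $\xi_1,\xi_2,\dots$ are i.i.d., integrable and centered, then for every $a>0$,

$$\sum_n\frac1n\,\mathbb P\Big(\max_{n'\le n}|\xi_1+\dots+\xi_{n'}|>an\Big)<\infty .$$

Consequently these probabilities are summable along any geometric sequence of $n$. Apply this, separately for even and odd segments, to the centered segment lengths and the centered segment integrals of $z$, $|z|$ and $|z|^2$. The same maximal bounds control each single segment, and hence the incomplete segment at any time. ∎

**Lemma 4.** *Fix a compact set $Q\subset\mathcal C$ and $S,\Delta>0$. For all sufficiently small $\Delta'$ the following holds under $\mathbb P_j$. Let $w$ be passive, let $t_0$ be a stopping time, and let $u$ solve $u'=\nabla h_j(u)$ with $u(0)=w(t_0)/\lambda$. Outside an event of probability $O(\lambda^s)$, a good window implies*

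$$|w(t_0+\sigma\lambda^{-s})/\lambda-u(\sigma)|\le\Delta$$

*for as long as $\sigma\le S$ and $u$ has stayed in $Q$.*

*Proof.* Stop the rescaled component $\tilde u$ on leaving a compact neighborhood of $Q$. In Itô form, homogeneity gives

$$\tilde u(\sigma)=\tilde u(0)-\int_0^\sigma\sum_iz_iV_i(\tilde u)\,d\sigma'+\mathcal E(\sigma),$$

where $\mathcal E$ has drift $O(\lambda^s)$ and quadratic variation $O(\lambda^s)$. By Doob's inequality, $\sup|\mathcal E|\le\Delta'$ outside an event of probability $O(\lambda^s)$.

The rest is deterministic. Suppose the conclusion failed along a sequence with $\Delta'\to0$. The rescaled residuals are bounded in $L^2$ and converge weakly to $\bar z_j$. The paths $\tilde u-\mathcal E$ are equicontinuous, and any uniform limit solves $u'=\nabla h_j(u)$. This contradicts uniqueness for that equation. ∎

#### Induction over activations

**Claim.** *For $0\le j\le k$ and $\Delta>0$, there are a compact set $K\subset\mathcal C^j$ and stopping times $t_j$ such that, for small $\alpha$, with probability at least $1-\Delta$:*

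1. *$(w_1,\dots,w_j)(t_j)\in K$;*
2. *$|\alpha^st_j-\sigma_j|\le\Delta$;*
3. *$|w_r(t)/\alpha-u_r(\min\{\alpha^st,\sigma_j\})|\le\Delta$ for all $r>j$ and $t\le t_j$.*

For $j=0$ take $t_0=0$. Suppose the claim holds for some $j<k$, with an error as small as we wish. We work under $\mathbb P_j$ from time $t_j$ on.

*Leaving the scale $\alpha$.* Since $u_{j+1}$ blows up, eventually $\hat h_j(u_{j+1})>2c_0$ for some $c_0>0$. By Sard's theorem we may take $c_0$ to be a regular value of $\hat h_j$. Call a component *ready at scale $\lambda$* if, at a regeneration time,

$$0.9\lambda\le\rho\le1.1\lambda,\qquad \hat h_j\ge c_0 .$$

Fix a large $M$, and let $\lambda_*$ be the power of two in $[M\alpha,2M\alpha)$. Wait until $w_{j+1}$ reaches size $\lambda_*$, and then until the first regeneration at least one time unit later. Lemmas 3 and 4, applied at scale $\alpha$, show that the component is then ready at scale $\lambda_*$, with probability tending to one.

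*Doubling.* Consider solutions of $u'=\nabla h_j(u)$ that start with $0.9\le\rho\le1.1$ and $\hat h_j\ge c_0$. Their sizes increase and reach $3$ within a uniform time $S$. Once the size exceeds $1.9$, they satisfy $\hat h_j\ge c_0+c_1$ for a uniform $c_1>0$. This follows from compactness and the regularity of $c_0$.

Suppose the component is ready at scale $\lambda$. Wait until it reaches size $2\lambda$, and then until the first regeneration at least one time unit later. Apply Lemma 4 with $Q=\{0.9\le\rho\le3\}$ and a small fixed tolerance. The component is then ready at scale $2\lambda$, within time $S\lambda^{-s}$, unless the window is not good or an event of probability $O(\lambda^s)$ occurs.

Each window starts with $\Theta\sim\mu$. By Lemma 3, the failure probabilities are summable over scales.

*Reaching a fixed size.* Repeat the doubling up to a small power of two $\lambda_0$, independent of $\alpha$, and call the final time $t_{j+1}$. The total failure probability of the doublings tends to zero as $\lambda_0\to0$. We check the three items.

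1. At time $t_{j+1}$ the first $j$ components lie in $K_0$, and component $j+1$ has size between $0.9\lambda_0$ and $1.1\lambda_0$.
2. The doublings take total time $O(M^{-s}\alpha^{-s})$. So $\alpha^st_{j+1}$ is as close to $\sigma_{j+1}$ as we wish when $M$ is large.
3. The other limiting trajectories extend beyond $\sigma_{j+1}$ under $\nabla h_j$. Lemmas 3 and 4 at scale $\alpha$ therefore control the other passive components up to time $t_{j+1}$.

*Returning to $\mathbb P$.* On the successful event, the integral (10) over $[t_j,t_{j+1}]$ is at most

$$C\sum_{\lambda\le\lambda_0}\lambda^{2N-s}+C_M\alpha^{2N-s}=O(\lambda_0^{N+2})+o(1),$$

where the sum runs over powers of two. So passing back to $\mathbb P$ changes the probability of that event by an arbitrarily small amount. Choosing first $\lambda_0$ and $M$, then the error at stage $j$, and finally $\alpha$, proves the claim.

#### Reaching the loss level

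By the definition of $k$, for some $\epsilon'<\epsilon$ the set

$$O=\Big\{\Theta\in\mathcal C^k:\ \ell\Big(\sum_{r\le k}\otimes w_r\Big)<\epsilon'\Big\}$$

is open and non-empty. Apply the claim with $j=k$ and a small $\Delta$.

By Proposition 1, there is a time $T$ such that the $k$-system enters $O$ before $T$ with probability at least $1-\Delta$, from every point of $K$. Uniformity over $K$ follows from compactness, since this probability is lower semicontinuous in the starting point and increases to one with $T$.

Under $\mathbb P_k$, during $[t_k,t_k+T]$, each passive component keeps its size within a factor of two with probability tending to one. Indeed, its $v_r$ is of order $\alpha^{-s}$ and changes by $O(1)$ in probability, by the computation in Lemma 1. The integral (10) is then $O(\alpha^{2N})$, so the same conclusions hold under $\mathbb P$, up to probability $o(1)$.

When the active components enter $O$, the remaining ones contribute $O(\alpha^N)$ to $W$. For small $\alpha$ this gives $\ell(W)<\epsilon$, and hence

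$$\tau_\epsilon\le t_k+T\le(\sigma_k+1)\alpha^{-s}.$$

Up to this time all components outside $I$ have size at most $C\alpha$, with $C$ independent of $\Delta$. These events have probability at least $1-2\Delta-o(1)$, and $\Delta$ was arbitrary. ∎

### A.6 Generic inputs and proofs of the corollaries

Let $\mathcal T$ be a semialgebraic set of non-zero tensors with $\dim\mathcal T<m$. For each $W\in\mathcal T$, the inputs satisfying $\mathcal A(W)=0$ have codimension at least $m$, because each example must solve a non-trivial polynomial equation. Taking the union over $\mathcal T$ leaves positive codimension. So for almost all inputs, $\ker\mathcal A$ misses $\mathcal T$.

The unit norm tensors of the form in Assumption 1 make up a set of dimension at most $2p-2$. Hence the second part of that assumption holds for almost all inputs when $m\ge2p-1$.

*Proof of Corollary 1.* We have $\dim\mathcal S_k\le kp<m$. Apply the observation above to $\mathcal S_k\setminus\{0\}$ and to $(\mathcal S_k-W^*)\setminus\{0\}$. The first application shows that $\ell$ has compact sublevel sets on the closed cone $\mathcal S_k$. The second shows that $W^*$ is its only zero there.

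So for small $\epsilon$, every tensor in $\mathcal S_k$ with loss below $2\epsilon$ is within $\Delta/2$ of $W^*$. Since $k_\epsilon\le k$, Theorem 1 places $W(\tau_\epsilon)$ within $O(\alpha^N)$ of such a tensor. ∎

*Proof of Coroll2.* Sums of $k$ components of size at most $M$, with zero components allowed, form a compact set on which $\ell$ is positive. Take $\epsilon$ below half the minimum of $\ell$ on this set. By Theorem 1, the $k_\epsilon\le k$ components in $I$ alone have loss below $2\epsilon$ at time $\tau_\epsilon$, for small $\alpha$. So one of them has size above $M$. ∎
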